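\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\flo}{\underline{f}}
\newcommand{\fup}{\overline{f}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\title{A converse passivity theorem for local learning in resistive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for learning in resistive circuits treat one update rule at a time. We ask which rules, and which devices, succeed on every network without hidden nodes and every realisable data set. The networks consist of copies of one nonpolar, strictly monotone, adjustable resistor. Each copy has a bounded finite-dimensional state, which may include controller memory. Its update is a continuous function of this state and of its own free and clamped voltages, averaged over the data. We prove that if the element violates a passivity inequality at one of its rest states, then some network has an equilibrium with wrong outputs. For devices that are affine in their state, the inequality also suffices to exclude such equilibria. We deduce that no rule can avoid them unless the current--voltage curves of the device form a convex set. For memoryless rules on one-parameter affine devices, global convergence in continuous time on all networks is equivalent to an explicit sector condition. For linear resistors, such a rule must be Contrastive Learning, up to a positive gain and a term of second order in the error whose admissible size we find exactly. If a nonzero rule for linear resistors depends on the conductance only through a positive Lipschitz gain, then any violation of the condition produces an attracting wrong equilibrium in a network with at most three outputs.
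\end{abstract}

\begin{IEEEkeywords}
Energy-based learning; Passivity; Nonlinear circuits; Network analysis and control
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A network of adjustable resistors can be trained without a processor. The circuit is observed in a free state, where only the input potentials are imposed, and in a second state, where the outputs are driven towards their targets. Each resistor then adjusts itself using the two voltages it has seen. Contrastive Learning \cite{Movellan}, Equilibrium Propagation \cite{ScellierBengio,Kendall} and Coupled Learning \cite{Stern} all work in this way. In Contrastive Learning the outputs are clamped at the targets, and a linear resistor with free voltage $v$ and clamped voltage $u$ changes its conductance in proportion to $v^2-u^2$.

Hardware seldom realises this formula exactly. The circuit of \cite{Dillavou} keeps only the sign of the comparison between the two voltages. Analog multipliers saturate, and many devices change the shape of their current--voltage curve as they are tuned. A designer may also want to add filters or momentum to the local controllers. One would therefore like to know which combinations of device and rule can be relied upon, whatever the network and the task.

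The existing theory gives sufficient conditions for particular rules. Huijzer, Chaffey, Besselink and van Waarde \cite{Huijzer} posed training by local controllers as a design objective. They showed that Contrastive Learning meets it on every linear network without hidden nodes, for realisable targets and small steps, because its cost is convex. They named nonlinear devices and other algorithms as the next questions. Van Waarde, Scellier and Nguyen \cite{vanWaarde} extended convexity and convergence to monotone nonlinear resistors whose parameter multiplies a fixed characteristic. McGinnis, Li and Mori \cite{McGinnisLocal} proved local convergence of Equilibrium Propagation and Coupled Learning in linear circuits under a coercivity condition, and McGinnis, Kline and Mori \cite{McGinnisCons} proved convergence on crossbar arrays, both in the limit of small nudging. Dangol \cite{Dangol} used Tellegen's theorem to study the conserved quantities of general local rules. We know of no earlier characterisation of the rules, or of the devices, for which a guarantee like that of \cite{Huijzer} holds.

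This paper gives such characterisations. As in \cite{Huijzer}, every node is an input or an output, and the targets are realisable. We call a nonpolar, strictly monotone resistor together with its local controller an \emph{element}. Its state lies in a compact convex set of any finite dimension, and its update is a continuous function averaged over the data. Our main result, Theorem~\ref{thm:main}, shows that an element which has no equilibria with wrong outputs, on any network, must satisfy a passivity inequality at each of its rest states. The converse holds when the current is affine in the state. Three further results are obtained.
\begin{itemize}
\item The current--voltage curves of such an element must form a convex set (Theorem~\ref{thm:convex}). The device models of \cite{Huijzer,vanWaarde} have this property, and no choice of rule or of controller memory can make up for its absence.
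\item For memoryless rules on one-parameter affine devices, global convergence in continuous time on all networks is equivalent to a sector condition (Theorem~\ref{thm:sector}).
\item For linear resistors with conductances in $[\epsilon,M]$, a nonzero rule $\phi(v,u)$, possibly multiplied by a positive Lipschitz function of the conductance, converges globally on all networks if and only if, for some $a>0$,
\begin{equation}\label{eq:sector}
 \bigl|\phi(v,u)-a(v^2-u^2)\bigr|\le a\,\frac{M+\epsilon}{M-\epsilon}\,(v-u)^2\qquad\text{for all }v,u\in\R .
\end{equation}
Every other such rule fails from an open set of initial conditions on a network with at most three outputs (Theorem~\ref{thm:trap}).
\end{itemize}

Passivity is a classical sufficient condition in adaptive control \cite{Landau}. Converse theorems show that a system must be passive if it is stable in feedback with every passive environment \cite{Colgate,Khong}, and a version is known for learning in population games \cite{Mabrok}. In those results the destabilising environment may be chosen freely among passive systems. Here it must be built from copies of the element under study, each of which is itself learning by a rule about which we know almost nothing. In addition, Kirchhoff's laws must hold exactly, both in the learning network and in a second network that generates the targets. We meet these requirements by combining Brouwer's theorem, a separation argument, and a graph whose symmetries permute the training examples.

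Section~\ref{sec:prob} describes the model and Section~\ref{sec:passive} defines the passivity property. The main result is proved in Section~\ref{sec:main}. Section~\ref{sec:device} treats devices and Section~\ref{sec:rules} treats memoryless rules. Section~\ref{sec:examples} applies the results to specific rules and devices.

\subsection{Notation}
We write $e_\ell$ for the standard basis vectors, $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Scalar functions act on vectors entrywise. For a closed convex set $\Theta$, we denote by $\Theta^\circ$ its interior, by $P_\Theta$ the Euclidean projection onto it, and by $N_\Theta(\theta)$ its normal cone at $\theta$. The group of $n\times n$ signed permutation matrices is $\Gamma_n$.

A subset of $\R^n$ \emph{positively spans} $\R^n$ if every vector is a finite nonnegative combination of its members. By the supporting hyperplane theorem, this fails exactly when some $\beta\neq0$ satisfies $\beta^\T x\geq0$ for all $x$ in the subset.

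\section{Problem formulation}\label{sec:prob}

\subsection{Resistive networks}
A network is a finite, connected, simple graph with $B$ arbitrarily oriented branches. Its nodes are divided into a nonempty set of inputs and a nonempty set of outputs. The corresponding blocks of the incidence matrix are $D_I$ and $D_O$, and $D_O^\T$ is injective because the graph is connected. Every branch contains a copy of the same adjustable resistor. In state $\theta\in\Theta$ and at voltage $v$, this resistor carries the current $i(\theta,v)$.

\begin{assumption}\label{as:device}
The set $\Theta\subset\R^d$ is compact and convex, with nonempty interior. The function $i:\Theta\times\R\to\R$ is continuous and is not independent of $\theta$. Each characteristic $i(\theta,\cdot)$ is odd and strictly increasing.
\end{assumption}

Coordinates of $\theta$ that do not affect $i$ represent controller memory. We call the device \emph{affine} if $i$ is affine in $\theta$. The \emph{linear resistor} is the device with $\Theta=[\epsilon,M]$, $0<\epsilon<M$, and $i(g,v)=gv$. This is the model of \cite{Huijzer} with an upper bound on the conductance added.

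Given states $(\theta_k)\in\Theta^B$ and input potentials $p_I$, the free output potentials $p_O$ are determined by Kirchhoff's laws,
\begin{equation}\label{eq:KCL}
 D_O\bigl(i(\theta_k,v_k)\bigr)_{k=1}^B=0,\qquad v=D_I^\T p_I+D_O^\T p_O .
\end{equation}
These equations say that $p_O$ minimises $\sum_k\int_0^{v_k}i(\theta_k,x)\,dx$. This function of $p_O$ is strictly convex, and it is coercive uniformly in the states. Hence $p_O$ exists, is unique, and depends continuously on the states.

A \emph{task} is a network together with a list of examples $(p_{I\ell},p^D_{O\ell})$, $\ell=1,\dots,n$, in which repetitions are allowed. A vector of states \emph{realises} the task if its free outputs equal the targets $p^D_{O\ell}$ for all $\ell$.

\begin{assumption}\label{as:real}
Every task considered is realised by some $(\tau_k)\in(\Theta^\circ)^B$, called the \emph{teacher}.
\end{assumption}

From now on, $v_k\in\R^n$ collects the free voltages of branch $k$ in the $n$ examples. Likewise, $u_k\in\R^n$ collects its clamped voltages, which are the $k$-th entries of $D_I^\T p_{I\ell}+D_O^\T p^D_{O\ell}$. The task is realised exactly when $v_k=u_k$ for all $k$.

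\subsection{Local learning rules}
A \emph{rule} is a continuous function $f:\Theta\times\R\times\R\to\R^d$ such that
\begin{equation}\label{eq:even}
 f(\theta,-v,-u)=f(\theta,v,u).
\end{equation}
Like the oddness of $i$, this expresses that the orientation of a branch is immaterial. The triple $(\Theta,i,f)$ is an \emph{element}. For $v,u\in\R^n$, put
\[
 F(\theta,v,u):=\frac1n\sum_{\ell=1}^n f(\theta,v_\ell,u_\ell).
\]
With step size $\gamma>0$, the learning algorithm is
\begin{equation}\label{eq:disc}
 \theta_k^{t+1}=P_\Theta\bigl(\theta_k^t+\gamma F(\theta_k^t,v_k^t,u_k)\bigr),\qquad k=1,\dots,B,
\end{equation}
where $v_k^t$ is the free voltage at step $t$. Its continuous-time form is
\begin{equation}\label{eq:cont}
 \dot\theta_k\in F(\theta_k,v_k,u_k)-N_\Theta(\theta_k),\qquad k=1,\dots,B.
\end{equation}
A solution of \eqref{eq:cont} is a locally absolutely continuous curve $[0,\infty)\to\Theta^B$ that satisfies the inclusion almost everywhere. For a continuous vector field on a compact convex set, solutions exist from every initial state \cite[Ch.~5]{Aubin}. They are Lipschitz, since $\dot\theta_k$ is orthogonal to $N_\Theta(\theta_k)$ almost everywhere, so that $\|\dot\theta_k\|\le\|F\|$.

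We say that $\theta$ is \emph{at rest under} $(v,u)\in\R^n\times\R^n$ if $F(\theta,v,u)\in N_\Theta(\theta)$. A state of the network is an \emph{equilibrium} if every $\theta_k$ is at rest under $(v_k,u_k)$. The equilibria are the constant solutions of \eqref{eq:cont}, and they are the fixed points of \eqref{eq:disc} for every $\gamma$. An equilibrium is \emph{spurious} if it does not realise the task.

\subsection{Problem statement}
An element is \emph{universal} if, for every task and every solution of \eqref{eq:cont}, the free outputs converge to the targets. In particular, a universal element has no spurious equilibria.

\begin{problem}\label{prob}
Determine which elements have no spurious equilibrium on any task, and which are universal.
\end{problem}

\begin{remark}
Hidden nodes, which are left free in both states, would make the answer negative for a simple reason. Take linear resistors and join each of two hidden nodes to the same two inputs and two outputs. The states that are invariant under exchanging the hidden nodes form a compact convex set, which \eqref{eq:disc} maps into itself. By Brouwer's theorem, every rule has an equilibrium in this set. Its two outputs are equal, although unequal targets can be realised.
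\end{remark}

\section{Passivity at rest}\label{sec:passive}

For $\theta,\tau\in\Theta$ and $v,u\in\R^n$, define the \emph{supply}
\begin{equation}\label{eq:supply}
 s(\theta,\tau;v,u):=\bigl(i(\theta,v)-i(\tau,u)\bigr)^\T(v-u).
\end{equation}
It is the incremental power of a branch relative to the same branch of a teacher. We omit $v$ and $u$ when they are clear from the context. By strict monotonicity,
\begin{equation}\label{eq:mono}
 s(\theta,\theta;v,u)>0\qquad\text{whenever }v\ne u.
\end{equation}
The supplies in a network cancel, by Tellegen's theorem \cite{Tellegen}.

\begin{lemma}\label{lem:tellegen}
If $(\tau_k)\in\Theta^B$ realises a task, then $\sum_k s(\theta_k,\tau_k;v_k,u_k)=0$ for all $(\theta_k)\in\Theta^B$.
\end{lemma}
\begin{proof}
In each example, both current vectors lie in $\ker D_O$. The difference of the two voltage vectors is $D_O^\T(p_O-p_O^D)$, which is orthogonal to this kernel.
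\end{proof}

Throughout, $W=(-V,V)$ with $0<V\le\infty$ is an operating range for the branch voltages. We require that it contain a number $w>0$ for which $\theta\mapsto i(\theta,w)$ is not constant, and we fix such a $w$. When no range is mentioned, $W=\R$.

\begin{definition}
An element is \emph{passive at rest} on $W$ if $s(\theta,\tau;v,u)\geq0$ whenever $n\geq1$, $v,u\in W^n$, $\theta$ is at rest under $(v,u)$, and $\tau\in\Theta$. It is \emph{strictly passive at rest} on $W$ if, in addition, the inequality is strict for $\tau\in\Theta^\circ$ and $v\neq u$.
\end{definition}

This is a property of a single element. No graph appears in it.

\section{Necessity of passivity}\label{sec:main}

\subsection{Preliminaries}
The construction below uses only two general facts about the rule.

\begin{lemma}\label{lem:rest}
\begin{enumerate}
\item[a)] If $v,u:\Theta\to\R^n$ are continuous, then some $\theta$ is at rest under $(v(\theta),u(\theta))$.
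\item[b)] If $\theta$ is at rest under $(v,u)$, then it is at rest under $(\pi v,\pi u)$ for every $\pi\in\Gamma_n$. It also remains at rest if all entries of $(v,u)$ are repeated equally often.
\end{enumerate}
\end{lemma}
\begin{proof}
For a), apply Brouwer's theorem to $\theta\mapsto P_\Theta\bigl(\theta+F(\theta,v(\theta),u(\theta))\bigr)$. The operations in b) leave $F$ unchanged, by \eqref{eq:even}.
\end{proof}

For affine devices we also use the following observation.

\begin{lemma}\label{lem:affine}
For each $\tau\in\Theta^\circ$ there is $\delta>0$ such that $h(\tau)\ge\delta h(\theta)$ for all $\theta\in\Theta$ and all affine functions $h$ that are nonnegative on $\Theta$.
\end{lemma}
\begin{proof}
For small $\delta$, the point $\tau'=(\tau-\delta\theta)/(1-\delta)$ lies in $\Theta$ for every $\theta\in\Theta$, and $h(\tau)=\delta h(\theta)+(1-\delta)h(\tau')$.
\end{proof}

\subsection{The main result}

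\begin{theorem}\label{thm:main}
Consider an element and tasks satisfying Assumptions~\ref{as:device} and~\ref{as:real}.
\begin{enumerate}
\item[a)] If the element is not passive at rest on $W$, then some task has a spurious equilibrium at which all free and clamped branch voltages lie in $W$.
\item[b)] If the element is strictly passive at rest on $W$, then no task has such an equilibrium.
\item[c)] If the device is affine, then passivity at rest on $W$ is necessary and sufficient for the absence of such equilibria.
\end{enumerate}
\end{theorem}

The work lies in a). From one violation of passivity we first define free and clamped potentials for a single node. We then consider chains of resting elements that can be attached to this node. Lemma~\ref{lem:assembly} shows that a collection of chains whose currents balance can be completed to a network. Lemma~\ref{lem:span} shows that the mismatch between free and teacher currents can be given any direction. Finally, we make the balance exact.

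Suppose, then, that $\bar\theta$ is at rest under $(\bar v,\bar u)\in W^m\times W^m$ and that $s(\bar\theta,\bar\tau;\bar v,\bar u)<0$. By continuity we may take $\bar\tau\in\Theta^\circ$. Put
\[
 z_j:=\bar v_j-\bar u_j,\qquad d_j:=i(\bar\theta,\bar v_j)-i(\bar\tau,\bar u_j),
\]
so that $\sum_jd_jz_j<0$. After changing the signs of some pairs $(\bar v_j,\bar u_j)$, we may assume that all $z_j\geq0$. Let
\[
 J_-:=\{j: z_j>0,\ d_j<0\},\qquad J_+:=\{j: z_j>0,\ d_j\geq0\}.
\]
The set $J_-$ is nonempty. For $L\geq\max_jz_j$, let $n_j=\lceil L/z_j\rceil$ for $j\in J_-$, let $n_j=\lfloor L/z_j\rfloor$ for $j\in J_+$, and let $n_j=1$ if $z_j=0$. On $J_-\cup J_+$ we have $L/n_j\to z_j$ as $L\to\infty$. We can therefore fix $L$ such that
\begin{equation}\label{eq:negative}
 \sum_{j\in J_-\cup J_+}\frac{d_j}{n_j}<0 .
\end{equation}

Let $K$ be a common multiple of the $n_j$. The task will have $n=2mK$ examples, indexed by triples $\ell=(j,r,a)$ with $1\le j\le m$, $1\le r\le K$ and $a\in\{0,1\}$. Define $p,q,y\in\R^n$ by
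\begin{equation}\label{eq:pq}
 p_\ell=h_\ell\bar v_j,\qquad q_\ell=h_\ell\bar u_j,\qquad y_\ell=p_\ell-q_\ell=h_\ell z_j,\qquad\text{where } h_\ell=(r\bmod n_j)+a .
\end{equation}
The vector $y$ is nonnegative and nonzero, and it has a zero entry.

A \emph{chain} is a tuple $(\theta,\tau,v,u,\lambda)$ in which $v,u\in W^n$, the state $\theta$ is at rest under $(v,u)$, the state $\tau$ lies in $\Theta^\circ$, and $\lambda$ is a positive integer. It stands for $\lambda$ identical branches in series. We admit chains of two kinds:
\begin{itemize}
\item a \emph{feeder} satisfies $\lambda(v-u)=y$;
\item a \emph{link} satisfies $\lambda v=p-\sigma p$ and $\lambda u=q-\sigma q$ for a specified $\sigma\in\Gamma_n$ with $\sigma^2=I$.
\end{itemize}
The \emph{free current} of a chain is $i(\theta,v)$, its \emph{teacher current} is $i(\tau,u)$, and its \emph{residual} is $i(\theta,v)-i(\tau,u)$. All three are vectors in $\R^n$. Note that $\tau$ can be changed within $\Theta^\circ$ without affecting any other requirement.

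\begin{lemma}\label{lem:assembly}
Suppose that a finite list of feeders and links contains a feeder, that its free currents sum to zero, and that its teacher currents sum to zero. Then some task has a spurious equilibrium with all branch voltages in $W$.
\end{lemma}
\begin{proof}
Let the links have involutions $\sigma_1,\dots,\sigma_R$. For each $(\pi,\xi)\in\Gamma_n\times(\mathbb{Z}/2)^R$, create an output node, called a hub. Assign to it the free potentials $\pi p\in\R^n$ and the targets $\pi q\in\R^n$.

The map $(\pi,\xi)\mapsto(\pi\sigma_r,\xi+e_r)$ is an involution without fixed points, so it divides the hubs into pairs. Join each pair by a path with as many branches as link $r$. Next, for each hub $(\pi,\xi)$ and each feeder $(\theta,\tau,v,u,\lambda)$, attach a path of $\lambda$ branches that ends at a new input node. Give this node the potentials
\[
 \pi(p-\lambda v)=\pi(q-\lambda u).
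\]
The interior nodes of all paths are outputs, with free potentials and targets obtained by linear interpolation. Every branch receives the state $\theta$ and the teacher state $\tau$ of its chain. The coordinate $\xi$ ensures that the graph is simple.

Consider a path at the hub $(\pi,\xi)$, oriented away from it. Each of its branches has the voltages $(\pi v,\pi u)$, where $(v,u)$ belongs to the corresponding chain. For a link, this agrees with the description from the other end, because $\sigma v=-v$ and $\sigma u=-u$. By Lemma~\ref{lem:rest}b), every branch is at rest.

At the interior nodes of a path, Kirchhoff's current law holds for both the free and the teacher currents. Since $i$ is odd, $i(\theta,\pi v)=\pi\,i(\theta,v)$. Hence the total free current leaving a hub is $\pi$ times the sum of the free currents in the list, which is zero. The same holds for the teacher currents.

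Keep one connected component. It contains a hub and an input. By uniqueness in \eqref{eq:KCL}, the assigned potentials are the free potentials, and the teacher realises the targets. The error at a hub is $\pi y\neq0$, so the equilibrium is spurious.
\end{proof}

\begin{lemma}\label{lem:span}
The residuals of the feeders and links positively span $\R^n$.
\end{lemma}
\begin{proof}
Let $\beta$ satisfy $\beta^\T\rho\geq0$ for every residual $\rho$. We show in three steps that $\beta=0$.

First, we show that $\beta_\ell$ depends only on $y_\ell$. Suppose that $y_\ell=y_{\ell'}$ with $\ell\ne\ell'$. Let $\sigma$ be the transposition of these indices and let $x=w(e_\ell-e_{\ell'})$, so that $\sigma y=y$ and $\sigma x=-x$. For each large integer $\lambda$, Lemma~\ref{lem:rest}a) gives a state $\theta_\lambda$ at rest under $(x,x-y/\lambda)$. Applying $\sigma$ shows that the same state is at rest under $(-x,-x-y/\lambda)$. Both pairs define feeders, so for both signs and all $\tau\in\Theta^\circ$,
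\[
 \beta^\T\bigl(i(\theta_\lambda,\pm x)-i(\tau,\pm x-y/\lambda)\bigr)\geq0 .
\]
Let $\lambda\to\infty$ along a subsequence on which $\theta_\lambda$ converges to some $\theta$. We obtain
\[
 \bigl(i(\theta,w)-i(\tau,w)\bigr)(\beta_\ell-\beta_{\ell'})=0\qquad\text{for all }\tau\in\Theta^\circ .
\]
As $i(\cdot,w)$ is not constant on $\Theta^\circ$, this gives $\beta_\ell=\beta_{\ell'}$. If $y_\ell=0$, the same argument with $x=we_\ell$, and with $\sigma$ the sign change of coordinate $\ell$, gives $\beta_\ell=0$. Thus $\beta_\ell=b(y_\ell)$ for a function $b$ on the set of entries of $y$, and $b(0)=0$.

Second, we show that $b$ is nondecreasing. Suppose that $y_\ell>y_{\ell'}$, and let $\sigma$ be the transposition of these indices. Choose $\lambda$ so large that $v=(p-\sigma p)/\lambda$ and $u=(q-\sigma q)/\lambda$ lie in $W^n$, and let $\theta$ be at rest under $(v,u)$. This defines a link for each $\tau\in\Theta^\circ$. As $\tau\to\theta$, its residual tends to
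\[
 \bigl(i(\theta,v_\ell)-i(\theta,u_\ell)\bigr)(e_\ell-e_{\ell'}).
\]
The scalar factor is positive, because $v_\ell-u_\ell=(y_\ell-y_{\ell'})/\lambda>0$. Hence $\beta_\ell\geq\beta_{\ell'}$. In particular, $b\geq0$.

Third, we use the violation of passivity. Let $\sigma$ exchange $(j,r,0)$ and $(j,r,1)$ for all $j$ and $r$. By \eqref{eq:pq}, the entries of $p-\sigma p$ and $q-\sigma q$ at $(j,r,a)$ are $(2a-1)\bar v_j$ and $(2a-1)\bar u_j$. By Lemma~\ref{lem:rest}b), the tuple $(\bar\theta,\bar\tau,p-\sigma p,q-\sigma q,1)$ is a link. Its residual $\rho$ has entries $(2a-1)d_j$. As $r$ runs from $1$ to $K$, it meets each residue modulo $n_j$ exactly $K/n_j$ times, and the sum over the residues telescopes. Thus
\begin{equation}\label{eq:telescope}
 0\le\frac{\beta^\T\rho}{K}=\sum_{j\in J_-\cup J_+}\frac{d_j}{n_j}\,b_j,\qquad b_j:=b(n_jz_j).
\end{equation}
Let $b_*=\min_{j\in J_-}b_j\geq0$. We have $n_jz_j\geq L$ on $J_-$ and $n_jz_j\le L$ on $J_+$, so $b_j\le b_*$ on $J_+$. It follows from \eqref{eq:telescope} that
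\[
 0\le\sum_{j\in J_-}\frac{d_j}{n_j}(b_j-b_*)+b_*\sum_{j\in J_-\cup J_+}\frac{d_j}{n_j}.
\]
Both terms are nonpositive, so both vanish. By \eqref{eq:negative} we get $b_*=0$, and then $b_j=0$ for all $j\in J_-$. The largest entry of $y$ is $n_jz_j$ for some $j\in J_-$. Since $b$ is nonnegative and nondecreasing, $b=0$.
\end{proof}

These two lemmas lead to the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
a) We construct a list to which Lemma~\ref{lem:assembly} applies. The set $\{i(\tau,w):\tau\in\Theta^\circ\}$ is an interval of positive length. Choose $\tau_0\in\Theta^\circ$ such that $i(\tau_0,w)$ lies in its interior. For each $\ell$, Lemma~\ref{lem:rest}a) gives a feeder with $u=we_\ell$, $v=u+y/\lambda$, $\tau=\tau_0$ and $\lambda$ large. We call it the $\ell$-th \emph{trimmer}. By changing its teacher state, we can add any sufficiently small multiple of $e_\ell$ to its teacher current.

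By Lemma~\ref{lem:span}, there is a finite set of chains, which we take to include the trimmers, whose residuals $\rho_r$ positively span $\R^n$. Writing $-\sum_r\rho_r$ as a nonnegative combination of them, we find weights $\omega_r\geq1$ with $\sum_r\omega_r\rho_r=0$. For a positive integer $N$, form the list with $\lceil N\omega_r\rceil$ copies of chain $r$. Its total residual has norm at most $C:=\sum_r\|\rho_r\|$, whatever the value of $N$.

Let $I_N\in\R^n$ be the total free current of this list. We cancel it at the cost of a small residual. Choose a positive integer $S$ such that all entries of $I_N/S$ have modulus at most $\min_\theta i(\theta,w)>0$. For each $\theta$ there is then a unique $v(\theta)\in[-w,w]^n$ with
\[
 i(\theta,v(\theta))=-I_N/S,
\]
and $v(\theta)$ is continuous in $\theta$. By uniform continuity, we can choose $\lambda$ so large that $u(\theta):=v(\theta)-y/\lambda$ lies in $W^n$ and $\|i(\theta,v(\theta))-i(\theta,u(\theta))\|<1/S$ for all $\theta$. Lemma~\ref{lem:rest}a) gives a state $\theta$ at rest under $(v(\theta),u(\theta))$. Taking $\tau\in\Theta^\circ$ close to $\theta$, we obtain a feeder whose residual has norm less than $1/S$. Add $S$ copies of this feeder to the list.

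The free currents now sum to zero. The teacher currents therefore sum to minus the total residual, which has norm at most $C+1$. The list contains at least $N$ copies of each trimmer. To cancel the sum, it suffices to change the teacher current of each copy by at most $(C+1)/N$, and this is possible when $N$ is large. The change affects neither the free currents nor the rest conditions. Lemma~\ref{lem:assembly} now gives the required task.

b) At an equilibrium with voltages in $W$, each term in Lemma~\ref{lem:tellegen} is nonnegative. Hence each term is zero, and strict passivity gives $v_k=u_k$ for all $k$.

c) Suppose that the element is passive at rest on $W$, and let $\theta$ be at rest under $(v,u)\in W^n\times W^n$. The function $\tau\mapsto s(\theta,\tau)$ is affine and nonnegative on $\Theta$. For $\tau\in\Theta^\circ$, Lemma~\ref{lem:affine} gives $s(\theta,\tau)\geq\delta s(\theta,\theta)$. By \eqref{eq:mono}, the element is strictly passive at rest on $W$, and the claim follows from a) and b).
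\end{proof}

The network in part a) may be very large, and its node potentials, unlike its branch voltages, need not lie in $W$. We do not claim that the equilibrium is stable. Attracting equilibria with few outputs are obtained for a narrower class of elements in Section~\ref{sec:traps}.

\section{Convexity of the device}\label{sec:device}

Passivity at rest involves both the device and the rule. We now eliminate the rule and ask which devices can be trained at all. Let
\[
 \mathcal{I}_W:=\{\,i(\theta,\cdot)|_W:\theta\in\Theta\,\}
\]
be the set of characteristics of the device on the operating range.

\begin{theorem}\label{thm:convex}
Let the device satisfy Assumption~\ref{as:device}.
\begin{enumerate}
\item[a)] If $\mathcal{I}_W$ is not convex, then for every rule some task has a spurious equilibrium with all branch voltages in $W$.
\item[b)] If $\mathcal{I}_\R$ is convex and spans a finite-dimensional space, then there is a universal element with the same set of characteristics.
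\end{enumerate}
\end{theorem}

Adding memory coordinates to $\theta$ leaves $\mathcal{I}_W$ unchanged, so a) applies to controllers with memory of any finite dimension. Part b) is essentially known. The rule is Contrastive Learning, whose convergence is proved in \cite{vanWaarde} for smooth devices with a multiplicative parameter and one example. We include a short proof that covers the present model.

\begin{proof}
a) By Theorem~\ref{thm:main}, it is enough to show that passivity at rest on $W$ makes $\mathcal{I}_W$ convex. Let $\bar\imath$ be a convex combination of $i(\tau_1,\cdot)$ and $i(\tau_2,\cdot)$, and fix $w_1,\dots,w_m\in(0,V)$. Put $C=\max_{\theta,j}i(\theta,w_j)$ and
\[
 a_j(\theta):=\bigl(\bar\imath(w_j)-i(\theta,w_j)\bigr)/C\in[-1,1].
\]
We will present the voltages $\pm w_j$ with frequencies proportional to these discrepancies. For an integer $N$, define a continuous map $v:\Theta\to W^{mN}$ by
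\[
 v_{jr}(\theta):=w_j\sgn\bigl(a_j(\theta)\bigr)\min\bigl\{1,\max\{0,N|a_j(\theta)|-r+1\}\bigr\},\qquad r=1,\dots,N .
\]
For each $j$, exactly $\lfloor N|a_j|\rfloor$ of these entries have modulus $w_j$, and at most one other entry is nonzero. Hence, for $\chi=\bar\imath$ and for $\chi=i(\theta,\cdot)$,
\begin{equation}\label{eq:count}
 \Bigl|\sum_{r}\chi\bigl(v_{jr}(\theta)\bigr)-Na_j(\theta)\chi(w_j)\Bigr|\le C .
\end{equation}

Let $u(\theta)=v(\theta)-\one/N$, which lies in $W^{mN}$ for large $N$. By Lemma~\ref{lem:rest}a), some $\theta_N$ is at rest under $(v(\theta_N),u(\theta_N))$. Take the convex combination of the passivity inequalities for $\tau_1$ and $\tau_2$. Using \eqref{eq:count} and the uniform continuity of $\bar\imath$ on bounded sets, we find
\[
 0\le\frac1N\sum_{j,r}\Bigl(i(\theta_N,v_{jr})-\bar\imath\bigl(v_{jr}-\tfrac1N\bigr)\Bigr)=-C\sum_ja_j(\theta_N)^2+o(1)
\]
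as $N\to\infty$. Any limit point $\theta$ of $(\theta_N)$ therefore satisfies $i(\theta,w_j)=\bar\imath(w_j)$ for all $j$. We have shown that the compact sets $\{\theta:i(\theta,x)=\bar\imath(x)\}$, $x\in(0,V)$, have the finite intersection property. A point in their intersection has the characteristic $\bar\imath$ on $(0,V)$, and by oddness on $W$.

b) Use coordinates on the affine hull of $\mathcal{I}_\R$ as the state. This gives a device $i(\theta,v)=i_0(v)+\theta^\T\psi(v)$ that satisfies Assumption~\ref{as:device}, with $\psi$ odd and continuous. Take the rule $f(\theta,v,u)=\int_u^v\psi(x)\,dx$. For scalar $v$ and $u$,
\[
 \Delta:=s(\theta,\tau;v,u)-(\theta-\tau)^\T f(\theta,v,u)=\int_u^v\bigl(i(\theta,v)-i(\theta,x)+i(\tau,x)-i(\tau,u)\bigr)\,dx,
\]
which is positive unless $v=u$. Let $E$ be the sum of $\Delta$ over all branches and examples of a task with teacher $(\tau_k)$. By Lemma~\ref{lem:tellegen}, every solution of \eqref{eq:cont} satisfies
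\[
 \frac{d}{dt}\,\frac12\sum_k\|\theta_k-\tau_k\|^2\le\sum_k(\theta_k-\tau_k)^\T F(\theta_k,v_k,u_k)=-\frac{E}{n}.
\]
Thus $E$ is integrable in time. It is also uniformly continuous, so $E\to0$ by Barbalat's lemma \cite[Lemma~8.2]{Khalil}. Since $\Theta^B$ is compact and $E$ vanishes only at states that realise the task, the outputs converge to the targets.
\end{proof}

\begin{remark}\label{rem:one}
Suppose that $\Theta$ is an interval and that $i(\cdot,w)$ is strictly monotone. A characteristic is then determined by its value at $w$. Hence $\mathcal{I}_W$ is convex exactly when it is the segment joining the two extreme characteristics. Such a device can therefore avoid spurious equilibria only if it is affine after a change of parameter.
\end{remark}

\section{Memoryless rules}\label{sec:rules}

In view of Remark~\ref{rem:one}, we now consider devices of the form
\begin{equation}\label{eq:onepar}
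 \Theta=[\epsilon,M],\qquad i(g,v)=i_0(v)+g\psi(v).
\end{equation}
The state is the parameter $g$ alone, and $\psi(w)\neq0$. For these devices, Problem~\ref{prob} can be solved completely.

\subsection{The sector condition}
For scalar $v$ and $u$, define
\[
 \flo(g,v,u):=-\frac{s(g,M;v,u)}{M-g}\quad(g<M),\qquad \fup(g,v,u):=\frac{s(g,\epsilon;v,u)}{g-\epsilon}\quad(g>\epsilon).
\]
For fixed $g$, and as $z\to0$,
\begin{equation}\label{eq:expand}
 \flo(g,w,w-z)=\psi(w)z+o(z),\qquad \fup(g,w,w-z)=\psi(w)z+o(z).
\end{equation}

\begin{definition}
A rule satisfies the \emph{sector condition} if there is a function $\mu:(\epsilon,M)\to(0,\infty)$ such that, for all $v,u\in\R$,
\begin{equation}\label{eq:gsector}
 \mu(g)\flo(g,v,u)\le f(g,v,u)\le\mu(g)\fup(g,v,u),\qquad \epsilon<g<M,
\end{equation}
and if, at the endpoints,
\begin{equation}\label{eq:ends}
 \flo(\epsilon,v,u)>0\ \Rightarrow\ f(\epsilon,v,u)>0,\qquad \fup(M,v,u)<0\ \Rightarrow\ f(M,v,u)<0 .
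\end{equation}
\end{definition}

\begin{theorem}\label{thm:sector}
For a device \eqref{eq:onepar} satisfying Assumption~\ref{as:device}, and for any rule, the following are equivalent:
\begin{enumerate}
\item[a)] the element is universal;
\item[b)] no task has a spurious equilibrium;
\item[c)] the element is passive at rest;
\item[d)] the rule satisfies the sector condition.
\end{enumerate}
\end{theorem}

For the linear resistor, and with $a=\mu/2$, condition \eqref{eq:gsector} reads
\begin{equation}\label{eq:linsector}
 -\frac{M+g}{M-g}\,(v-u)^2\le\frac{f(g,v,u)}{a(g)}-(v^2-u^2)\le\frac{g+\epsilon}{g-\epsilon}\,(v-u)^2 .
\end{equation}
Thus a universal rule agrees with Contrastive Learning to first order in the error, up to a positive gain. Neither differentiability of the rule nor the existence of a cost function has been assumed.

The proof rests on the equivalence of c) and d), for which we need an elementary separation lemma.

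\begin{lemma}\label{lem:sep}
Let $h$ and $\chi$ be real functions on a set $X$, and let $h$ take a positive value. Suppose that $\sum_\ell\chi(x_\ell)\geq0$ for every finite list in $X$ with $\sum_\ell h(x_\ell)>0$. Then $\chi\geq\mu h$ for some $\mu\geq0$.
\end{lemma}
\begin{proof}
Let $\mu\geq0$ be the infimum of $\chi/h$ on $\{h>0\}$. The claim holds on this set. Suppose that $h(x)\le0<h(x')$. Lists made of copies of $x$ and $x'$ show that $\chi(x)+t\chi(x')\geq0$ for all rational $t>-h(x)/h(x')$. Hence $\chi(x)\geq h(x)\chi(x')/h(x')$. Now let $\chi(x')/h(x')$ tend to $\mu$.
\end{proof}

\begin{lemma}\label{lem:equiv}
An element with device \eqref{eq:onepar} is passive at rest if and only if its rule satisfies the sector condition. In that case $\mu$ is continuous.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:equiv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sector}]
Clearly a) implies b). By Theorem~\ref{thm:main}, b) implies c), and by Lemma~\ref{lem:equiv}, c) and d) are equivalent. It remains to deduce a) from c) and d).

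Fix a task with teacher $(\tau_k)$, and choose $\delta>0$ such that Lemma~\ref{lem:affine} holds for every $\tau_k$. For $g\in(\epsilon,M)$ and scalar $v,u$, the function
\[
 c\mapsto s(g,c)-(g-c)f(g,v,u)/\mu(g)
\]
is affine. By \eqref{eq:gsector}, it is nonnegative at $c=\epsilon$ and at $c=M$. Lemma~\ref{lem:affine} therefore gives
\begin{equation}\label{eq:diss}
 (g-\tau_k)\frac{f(g,v,u)}{\mu(g)}\le s(g,\tau_k)-\delta s(g,g).
\end{equation}
Consider a solution of \eqref{eq:cont}, and define
\[
 H_k(g):=\int_{\tau_k}^g\frac{x-\tau_k}{\mu(x)}\,dx,\qquad r_k(t):=\frac1n\bigl(s(g_k,\tau_k;v_k,u_k)-\delta s(g_k,g_k;v_k,u_k)\bigr).
\]
The function $r_k$ is bounded and continuous. The function $H_k$ is nonnegative, and it is finite except possibly at $\epsilon$ and $M$.

At almost every time with $\epsilon<g_k<M$, inequality \eqref{eq:diss} gives $\frac{d}{dt}H_k(g_k)\le r_k$. At almost every time with $g_k\in\{\epsilon,M\}$, we have $\dot g_k=0$. Then $g_k$ is at rest, and $r_k\geq0$ by c) and Lemma~\ref{lem:affine}. To combine these facts, let $P_j$ be the projection onto $[\epsilon+1/j,M-1/j]$, for large $j$. The function $t\mapsto H_k(P_jg_k(t))$ is Lipschitz. Almost everywhere, its derivative is at most $r_k$ when $g_k$ is in the interior of this interval, and is zero otherwise. Integrating and letting $j\to\infty$, we obtain
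\[
 0\le H_k(g_k(t))\le H_k(g_k(t_0))+\int_{t_0}^tr_k,\qquad t\geq t_0,
\]
whenever $\epsilon<g_k(t_0)<M$. If there is no such $t_0$, then $r_k\geq0$ almost everywhere. In both cases, $\int_0^tr_k$ is bounded below.

By Lemma~\ref{lem:tellegen}, $\sum_kr_k=-(\delta/n)\sum_ks(g_k,g_k;v_k,u_k)$. The last sum is thus nonnegative and integrable. It is uniformly continuous in time, so it tends to zero. By \eqref{eq:mono} and compactness, the outputs converge to the targets.
\end{proof}

\subsection{Discrete steps and attracting equilibria}\label{sec:traps}
For linear resistors, the usual rules have the form
\begin{equation}\label{eq:product}
 f(g,v,u)=\nu(g)\phi(v,u),
\end{equation}
where $\nu$ is positive and Lipschitz on $[\epsilon,M]$. The gain $\nu$ accounts, for instance, for tuning the resistance instead of the conductance. For these rules, both success and failure take a stronger form.

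Call a spurious equilibrium $g\in\{\epsilon,M\}^B$ a \emph{trap} if $F(g_k,v_k,u_k)<0$ wherever $g_k=\epsilon$, and $F(g_k,v_k,u_k)>0$ wherever $g_k=M$. These inequalities hold with a uniform margin at all states of $[\epsilon,M]^B$ within some distance of $g$ in the maximum norm. From each of those states, \eqref{eq:cont} reaches the trap in finite time, and so does \eqref{eq:disc} with any step size. A trap also survives small perturbations of the rule.

\begin{theorem}\label{thm:trap}
Consider linear resistors and a rule \eqref{eq:product} with $\phi\not\equiv0$.
\begin{enumerate}
\item[a)] If \eqref{eq:sector} holds for some $a>0$, then the element is universal. Moreover, for each task there is $\gamma_0>0$ such that, for all $\gamma\in(0,\gamma_0)$ and all initial states, the iterates of \eqref{eq:disc} converge to conductances that realise the task.
\item[b)] Otherwise, some task with at most three output nodes has a trap.
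\end{enumerate}
\end{theorem}
\begin{proof}
Part b) is proved in Appendix~\ref{app:trap}. For a), note that $(M+\epsilon)/(M-\epsilon)$ is at most each of the two constants in \eqref{eq:linsector}. Hence \eqref{eq:gsector} holds with $\mu=2a\nu$. By continuity in $g$, and since both sides below are affine in $c$,
\begin{equation}\label{eq:proddiss}
 (g-c)\phi(v,u)\le2a\,s(g,c;v,u)\qquad\text{for all }g,c\in[\epsilon,M].
\end{equation}
This implies \eqref{eq:ends}, so the element is universal. By continuity, \eqref{eq:diss} also holds for all $g\in[\epsilon,M]$.

Extend $\nu$ continuously to $\R$ by constants. For any $c\in[\epsilon,M]^B$ that realises the task, put
\[
 H_c(g):=\sum_k\int_{c_k}^{g_k}\frac{x-c_k}{\nu(x)}\,dx .
\]
Projection onto $[\epsilon,M]^B$ does not increase $H_c$, and $\nabla H_c$ is Lipschitz, uniformly in $c$. The voltages of the task are bounded, so \eqref{eq:sector} bounds $|\phi(v,u)|$ by a constant times $|v-u|$. With $E^t=\sum_k\|v_k^t-u_k\|^2$, we conclude that
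\begin{equation}\label{eq:step}
 H_c(g^{t+1})\le H_c(g^t)+\frac\gamma n\sum_{k,\ell}(g_k^t-c_k)\phi(v^t_{k\ell},u_{k\ell})+C\gamma^2E^t,
\end{equation}
where $C>0$ depends only on the task and the rule.

Take $c$ to be the teacher. By \eqref{eq:diss} and Lemma~\ref{lem:tellegen}, the middle term on the right of \eqref{eq:step} is at most $-2a\delta\epsilon\gamma E^t/n$. Thus $\sum_tE^t<\infty$ when $\gamma<\gamma_0:=2a\delta\epsilon/(nC)$, and any limit point $g^*$ of the iterates realises the task. Now take $c=g^*$. By \eqref{eq:proddiss} and Lemma~\ref{lem:tellegen}, the middle term is nonpositive. Since $E^t$ is summable, $H_{g^*}(g^t)$ converges. Its limit is zero along a subsequence, so $g^t\to g^*$.
\end{proof}

\begin{remark}
The constant in \eqref{eq:sector} is $a=\lim_{z\to0}\phi(1,1-z)/(2z)$, whatever the bounds on the conductance. Hence $\phi$ is universal for all $0<\epsilon<M$ if and only if, for some $a>0$, it lies between $2au(v-u)$ and $2av(v-u)$. Contrastive Learning is the midpoint of this sector.
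\end{remark}

\section{Examples}\label{sec:examples}

The first three examples concern linear resistors.

\subsection{Coupled Learning}
Coupled Learning \cite{Stern} clamps the outputs at $p_O+\eta(p_O^D-p_O)$. Without hidden nodes, this gives the branch voltage $v-\eta(v-u)$, so the rule is
\[
 \phi(v,u)=\frac{v^2-\bigl(v-\eta(v-u)\bigr)^2}{\eta}=v^2-u^2+(1-\eta)(v-u)^2 ,
\]
with $\eta=0$ understood as a limit. By Theorem~\ref{thm:trap}, it is universal exactly when
\[
 -\frac{2\epsilon}{M-\epsilon}\le\eta\le\frac{2M}{M-\epsilon},
\]
and it has a trap otherwise. Every $\eta\in[0,2]$ is thus universal, whereas each negative $\eta$ fails once $M/\epsilon$ is large enough.

\subsection{Distorted comparisons}
Let $\chi$ be continuous and nonconstant. If $\chi$ is even and $\phi=\chi(v)-\chi(u)$, then \eqref{eq:sector} forces $\chi'(v)=2av$. The square is therefore the only quantity, up to scale and offset, that can be measured in the two states and subtracted. For instance, the rule $|v|-|u|$ has a trap.

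If $\phi=\chi(v^2-u^2)$, hold $v^2-u^2=x$ fixed and let $v-u\to0$. Then \eqref{eq:sector} forces $\chi(x)=ax$. Saturation, a dead zone, or unequal gains for increasing and decreasing the conductance each produce a trap, though possibly at large voltages.

The rule $\sgn(|v|-|u|)$, which is of the type used in \cite{Dillavou}, is not continuous, but its averaged form has a trap that can be checked by hand. Join one output to four inputs, and let the teacher be $(c,c,c,c')$ with $c>c'$. Use the three input vectors $e_1,e_2,e_3$. Each target equals $c/(3c+c')\in(1/4,1/3)$, while the output at $g=\epsilon\one$ is $1/4$. In example $\ell$, the rule returns $+1$ on branch $\ell$ and $-1$ on the other branches. The mean update is $(-\frac13,-\frac13,-\frac13,-1)$, at $\epsilon\one$ and at all nearby states. A related instability of sign algorithms is known in adaptive filtering \cite{Sethares}.

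\subsection{A controller with memory}
Let $\theta=(g,x)\in[\epsilon,M]\times[-1,1]$ and $i(\theta,v)=gv$, and take
\[
 f(\theta,v,u)=\bigl(\chi(x),\ v^2-u^2-x\bigr),
\]
where $\chi$ is continuous and has the sign of its argument. At rest, $x$ has the sign of the mean of $v^2-u^2$. Hence $g$ is also at rest for Contrastive Learning, which is passive at rest. By Theorem~\ref{thm:main}c), this element has no spurious equilibria. A distortion that creates traps when it is applied before averaging creates no spurious equilibrium when it is applied after averaging.

\subsection{Nonconvex devices}
Let $i(\theta,v)=\sinh(\theta v)$ or $i(\theta,v)=\tanh(\theta v)$, with $\theta\in[\epsilon,M]$. The Taylor coefficients of $v$ and $v^3$ are proportional to $\theta$ and $\theta^3$, so the characteristics do not lie on a segment. By Remark~\ref{rem:one} and Theorem~\ref{thm:convex}, every rule has spurious equilibria, however small the operating range.

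The same holds for a linear resistor $g$ in series with a fixed resistor whose voltage at current $i$ is $ri+bi^3$, with $r,b>0$. The pair has the characteristic $\kappa v-b\kappa^4v^3+O(v^5)$, where $\kappa=g/(1+rg)$.

\section{Conclusions}

For nonpolar monotone devices, networks without hidden nodes and realisable data, we have shown that a local learning element can avoid spurious equilibria on all tasks only if it is passive at rest. This forces the characteristics of the device to form a convex set. For memoryless rules on one-parameter affine devices, it is equivalent to a sector condition and to global convergence.

Several questions remain open. We have produced attracting equilibria only for rules of the form \eqref{eq:product} on linear resistors, so a nonconvex device might still be trainable from almost every initial state. For controllers with memory, our results concern equilibria and do not decide convergence. Polar devices, and rules such as Equilibrium Propagation whose second state is driven by a current, lie outside the model.

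\appendices

\section{Proof of Lemma~\ref{lem:equiv}}\label{app:equiv}

An interior state is at rest when $F=0$, the state $\epsilon$ is at rest when $F\le0$, and the state $M$ is at rest when $F\geq0$.

Suppose that the element is passive at rest. The case $n=1$ gives \eqref{eq:ends}. Fix $g\in(\epsilon,M)$, and let $v,u\in\R^n$ satisfy $s(g,M;v,u)<0$. The function $g'\mapsto s(g',M;v,u)$ is affine and is nonnegative at $g'=M$, so it is negative on $[\epsilon,g]$. No point of $[\epsilon,g]$ can then be at rest under $(v,u)$. Hence $F(\epsilon,v,u)>0$, and $F(g,v,u)>0$ by the intermediate value theorem. In other words, for every finite list,
\begin{equation}\label{eq:implies}
 \sum_\ell\flo(g,v_\ell,u_\ell)>0\ \Rightarrow\ \sum_\ell f(g,v_\ell,u_\ell)>0 .
\end{equation}
The same argument on $[g,M]$ shows that $\sum_\ell\fup<0$ implies $\sum_\ell f<0$. By \eqref{eq:expand}, both $\flo$ and $-\fup$ take positive values. Lemma~\ref{lem:sep} gives $\mu_1,\mu_2\geq0$ such that $\mu_1\flo\le f\le\mu_2\fup$ at $g$. Using \eqref{eq:expand} with both signs of $z$, we find $\mu_1=\mu_2$. If this number were zero, then $f(g,\cdot,\cdot)$ would vanish identically, contrary to \eqref{eq:implies}. This proves \eqref{eq:gsector}.

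Conversely, suppose that the sector condition holds, and let $g$ be at rest under $(v,u)$. Since $s(g,c)$ is affine in $c$, it suffices to prove that $s(g,\epsilon)\geq0$ and $s(g,M)\geq0$. For interior $g$, this follows by summing \eqref{eq:gsector} over the entries of $(v,u)$.

Let $g=\epsilon$. Then $s(\epsilon,\epsilon)\geq0$ by \eqref{eq:mono}, and we must show that $\sum_\ell\flo(\epsilon,v_\ell,u_\ell)\le0$. By \eqref{eq:expand}, there is a pair of voltages at which $\flo(\epsilon,\cdot,\cdot)$ is positive. At this pair, \eqref{eq:gsector} gives $\mu\le f/\flo$ for states near $\epsilon$, so $\mu$ is bounded near $\epsilon$. Passing to the limit along a suitable sequence, we obtain $\mu_0\geq0$ with
\[
 f(\epsilon,\cdot,\cdot)\geq\mu_0\flo(\epsilon,\cdot,\cdot).
\]
If $\mu_0>0$, the claim follows from $F\le0$. If $\mu_0=0$, then $F\le0$ forces $f(\epsilon,v_\ell,u_\ell)=0$ for each $\ell$, and \eqref{eq:ends} gives $\flo(\epsilon,v_\ell,u_\ell)\le0$ for each $\ell$. The case $g=M$ is symmetric.

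Finally, fix $g_0\in(\epsilon,M)$ and take the voltages $(w,w-z)$ with $\psi(w)z>0$ small. Then $\flo$ and $\fup$ are positive near $g_0$, and $f/\fup\le\mu\le f/\flo$ there. Let $t_z$ be the value of $\fup/\flo$ at $g_0$. By continuity of $f$, $\flo$ and $\fup$, all limit values of $\mu$ at $g_0$ lie between $\mu(g_0)/t_z$ and $\mu(g_0)t_z$. By \eqref{eq:expand}, $t_z\to1$ as $z\to0$, so $\mu$ is continuous at $g_0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:trap}, part b)}\label{app:trap}

Assume that no task with at most three outputs has a trap. We derive \eqref{eq:sector}. The gain $\nu$ does not affect the signs of the updates, so we take $\nu=1$. Put $\kappa=\epsilon/(M-\epsilon)$.

\subsection{One output}
Fix $z>0$. For a finite list $x=(x_1,\dots,x_m)$ of real numbers, let $\bar x$ be its mean and let $A(x)=\sum_j\phi(x_j,x_j-z)$. Suppose that $A(x)\neq0$. Associate with $x$ the conductance $g=\epsilon$ if $A(x)<0$, and $g=M$ if $A(x)>0$. We claim that
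\begin{equation}\label{eq:star}
 g\bar x\geq c(\bar x-z)\qquad\text{for all }c\in[\epsilon,M].
\end{equation}

Suppose that this fails for some $c$. Then $\bar x\neq0$. Take $R$ with the sign of $\bar x$ and with $|R|$ large. The values of $A$ on the concatenated lists $(x,-R)$ and $(x,x,-R)$ differ by $A(x)$, so one of them is nonzero. Call that list $x'$, and denote its length by $m'$ and its conductance by $g'$. The mean $\bar x'$ has the sign opposite to $\bar x$, and $|\bar x'|$ is as large as we wish. A small change of $R$ preserves the sign of $A(x')$ and makes $g\bar x/(g'\bar x')$ rational. There are then positive integers $N$ and $N'$, divisible by $m$ and $m'$ respectively, such that
\begin{equation}\label{eq:balance}
 Ng\bar x+N'g'\bar x'=0 .
\end{equation}

Join one output to $N$ inputs by conductances $g$, and to $N'$ further inputs by conductances $g'$. In example $\ell=1,\dots,mm'$, give the $j$-th input of the first group the potential $-x_{j+\ell}$, and the $j$-th input of the second group the potential $-x'_{j+\ell}$. Here the indices are read modulo $m$ and $m'$. By \eqref{eq:balance}, the free output is always $0$. Let every target be $-z$. The mean update is then $A(x)/m$ on the first group and $A(x')/m'$ on the second, as required of a trap.

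It remains to find a teacher. Conductances $c_1$ and $c_2$ on the two groups realise the targets if
\[
 T(c_1,c_2):=Nc_1(\bar x-z)+N'c_2(\bar x'-z)=0 .
\]
By \eqref{eq:balance}, we have $T(g,g')=-(Ng+N'g')z<0$, while
\[
 T(c,g')=N\bigl(c(\bar x-z)-g\bar x-gz\,|\bar x/\bar x'|\bigr)>0
\]
for large $|R|$. By continuity, $T$ takes both signs on $(\epsilon,M)^2$, so it has a zero there. We have constructed a trap, and this contradiction proves \eqref{eq:star}.

Taking $c=M$ in \eqref{eq:star} shows that $\bar x>(1+\kappa)z$ implies $A(x)\geq0$. Taking $c=\epsilon$ shows that $\bar x<-\kappa z$ implies $A(x)\le0$. By Lemma~\ref{lem:sep}, there are $\alpha_1,\alpha_2\geq0$ with
\[
 \alpha_1\bigl(v-(1+\kappa)z\bigr)\le\phi(v,v-z)\le\alpha_2(v+\kappa z)\qquad\text{for all }v\in\R .
\]
Letting $v\to\pm\infty$ gives $\alpha_1=\alpha_2$. Writing $\alpha(z)$ for this number, we have
\begin{equation}\label{eq:alpha}
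 \alpha(z)\bigl(v-(1+\kappa)z\bigr)\le\phi(v,v-z)\le\alpha(z)(v+\kappa z),\qquad z>0 .
\end{equation}

Letting $z\downarrow0$ shows that $\phi(v,v)\geq0$ for $v>0$ and $\phi(v,v)\le0$ for $v<0$. By \eqref{eq:even} and continuity, $\phi(v,v)=0$ for all $v$. Extend $\alpha$ to an odd function on $\R$. Then, for every $z\in\R$,
\begin{equation}\label{eq:bounded}
 v\mapsto\phi(v,v-z)-\alpha(z)v\quad\text{is bounded.}
\end{equation}
Since $\phi\not\equiv0$, \eqref{eq:alpha} shows that $\alpha\not\equiv0$.

\subsection{Three outputs}
We show that $\alpha$ is additive. Suppose that it is not. Then the vectors
\begin{equation}\label{eq:triples}
 \bigl(\alpha(z_1),\alpha(z_2),\alpha(z_3)\bigr),\qquad z_1+z_2+z_3=0,
\end{equation}
span $\R^3$. Indeed, those with some $z_j=0$ span the plane orthogonal to $\one$, and a failure of additivity gives one outside this plane.

Take three outputs, numbered modulo $3$, and six inputs. For each $j$, let $\mathcal{P}_j$ be an oriented path of three branches that runs from an input to output $j$, then to output $j+1$, and then to another input. Each input is used once. Let all nine conductances equal $\epsilon$. Let the teacher have conductance $c_j$ on $\mathcal{P}_j$, where $c_1,c_2,c_3\in(\epsilon,M)$ are distinct. Every input vector $p_I\in\R^6$, with the target given by the teacher, produces a vector of updates $\Phi(p_I)=(\phi(v_k,u_k))_k\in\R^9$.

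Every error $y=p_O-p_O^D\in\R^3$ occurs for some $p_I$. To see this, prescribe $p_O=0$ and $p_O^D=-y$. At output $j$, the current laws of the network and of the teacher are two linear equations for the two adjacent input potentials. Their determinant is $\pm\epsilon(c_j-c_{j-1})\neq0$. The branch errors $z_k=v_k-u_k$ along $\mathcal{P}_j$ are $(-y_j,\,y_j-y_{j+1},\,y_{j+1})$, which is an arbitrary triple with sum zero.

Suppose that $\beta^\T\Phi(p_I)\geq0$ for all $p_I$, and put $\Lambda_j(y)=\sum_{k\in\mathcal{P}_j}\beta_k\alpha(z_k)$. If $R_1+R_2+R_3=0$, there are node potentials with voltage $R_j$ on every branch of $\mathcal{P}_j$, for each $j$. They satisfy the current law for both the network and the teacher. Adding them to an example leaves $y$ unchanged and adds $R_j$ to the voltages on $\mathcal{P}_j$. By \eqref{eq:bounded}, the linear function $\sum_jR_j\Lambda_j(y)$ is therefore bounded below on the plane $R_1+R_2+R_3=0$. It follows that
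\[
 \Lambda_1(y)=\Lambda_2(y)=\Lambda_3(y)\qquad\text{for all }y .
\]
As $\Lambda_j$ does not depend on $y_{j+2}$, the common value depends on none of the three variables. It equals its value at $y=0$, which is zero. Since the vectors \eqref{eq:triples} span $\R^3$, we get $\beta=0$.

Thus the vectors $\Phi(p_I)$ positively span $\R^9$, and some nonnegative combination of them equals $-\one$. Approximate its weights by rational numbers and repeat the examples accordingly. We obtain a task in which all nine mean updates at $g=\epsilon\one$ are negative. Since $\phi(v,v)=0$, this state does not realise the task. It is a trap, contrary to our assumption.

Hence $\alpha$ is additive. It is nonnegative on $(0,\infty)$ and not identically zero, so $\alpha(z)=2az$ for some $a>0$. Substitute this in \eqref{eq:alpha}, and use $v^2-u^2=2vz-z^2$ and $1+2\kappa=(M+\epsilon)/(M-\epsilon)$. This gives \eqref{eq:sector} for $v>u$. The remaining cases follow from \eqref{eq:even} and $\phi(v,v)=0$.\hfill$\square$

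\end{document}
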